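# Streaming $(1+\varepsilon)$-Approximate $k$-Means in Fixed Dimension with Constant-Time Queries and Polylogarithmic Amortized Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-means clustering on a stream of insertions and deletions of points from the grid $[\Delta]^d$, with at most $n$ points present at once. For every fixed $d$ and $\varepsilon>0$, we give a deterministic algorithm that holds an explicit $(1+\varepsilon)$-approximate solution after every update. Its amortized update time is polylogarithmic in $n\Delta$ for every $k$, and a query returns a pointer to the solution in constant time. Earlier methods with this accuracy under deletions spend $\Omega(k)$ time to refresh the centers. A randomized version needs only $k\cdot\mathrm{polylog}(n\Delta)$ memory, and each of its answers is accurate with high probability if the stream is fixed in advance. The main idea is to recompute only a "kernel" of the data, whose size is nearly proportional to the number of updates for which the answer can be reused.

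## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the sum of squared distances from the input points to their nearest centers. When the input changes continually, an application may need good centers after every change.

The standard approach maintains a coreset, which is a small weighted summary of the data, and clusters it when a query arrives. Zhang, Tangwongsan and Tirthapura [1] observed that such a query has two costs: assembling the coreset, and running a batch algorithm on it. Their coreset cache reduces the first. Their algorithm OnlineCC postpones the second by reusing an earlier answer until its cost has grown too much. They give no bound on how often this happens, and their approximation factor is $O(\log k)$.

The second cost has proved harder to remove. A coreset can need $k$ points, so clustering it takes $\Omega(k)$ time. Bhattacharya et al. [15] obtained the first constant-factor approximation with $o(k)$ update time under insertions and deletions. Their algorithm has factor $\mathrm{poly}(1/\eta)$ and update time $k^{\eta}$, up to logarithmic factors. We show that in fixed dimension the factor can be $1+\varepsilon$ and the update time polylogarithmic.

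### 1.1 Our Contributions

Points come from $[\Delta]^d=\{0,\dots,\Delta-1\}^d$. The data set starts empty, only present points are deleted, and at most $n$ points are present at once. The parameters $k,n,\Delta$ are known in advance. Let $L=\lceil\log_2(n\Delta)\rceil$.

**Theorem 1.** *Fix $d$ and $\varepsilon>0$. The exponents below depend only on $d$ and $\varepsilon$.*

*(a) A deterministic algorithm maintains, after every update, an explicit list of at most $k$ centers whose cost is at most $1+\varepsilon$ times the optimum. It uses $L^{O(1)}$ amortized time per update and $nL^{O(1)}$ memory.*

*(b) A randomized algorithm achieves the same update time with $kL^{O(1)}$ memory. If the stream is independent of its random choices, then at any given time its list is $(1+\varepsilon)$-approximate with probability at least $1-(n\Delta)^{-c}$, for any desired constant $c$.*

The amortized bounds hold on every prefix of the stream. Table 1 compares them with earlier results.

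| Method | Factor | Deletions | Space | Time per update to keep the centers current |
|---|---|---|---|---|
| CC, OnlineCC [1] | $O(\log k)$ | no | any $d$ | $\Omega(k)$ |
| Coreset [3–5] and batch scheme [9] | $1+\varepsilon$ | yes | fixed $d$ | $\Omega(k)$ |
| Bhattacharya, Costa, Farokhnejad [14] | $O(1)$ | yes | any metric | $k\cdot\mathrm{polylog}$ |
| Bhattacharya et al. [15] | $\mathrm{poly}(1/\eta)$ | yes | any $d$ | $k^\eta\cdot\mathrm{polylog}$ |
| **Theorem 1** | $1+\varepsilon$ | yes | fixed $d$ | $\mathrm{polylog}$ |

*Table 1: Accuracy and amortized update time, omitting the dependence on $d$.*

Theorem 1 follows from a reduction that nearly preserves the accuracy of any batch algorithm and calls it only on inputs of polylogarithmic size.

**Theorem 2.** *Fix $d$ and let $0<\varepsilon<1/2$. Let $\mathcal A$ be a deterministic $\alpha$-approximation algorithm for weighted $k$-means in $\mathbb R^d$, for any number of centers. Suppose it takes time $T(m)$ on at most $m$ points with $O(L)$-bit weights and rational coordinates. Let $N\le n$ be a known bound on the number of distinct points present.*

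*Then, for some $M=(L/\varepsilon)^{O_d(1)}$, a deterministic algorithm maintains an explicit $(1+\varepsilon)\alpha$-approximate solution in $M\cdot T(M)$ amortized time per update and $NM+T(M)$ memory. The solution changes in at most $M$ centers per update, amortized. An update may set the weight of one location to any value.*

The idea is as follows. Let $\ell$ be the number of centers that can be dropped from a coarse solution before its cost doubles. If $\ell$ is large, centers are cheap. We can then hold some in reserve and reuse one answer for about $\ell$ updates, up to polylogarithmic factors. If $\ell$ is small, almost all centers are forced. We show that all but about $\ell$ of them can be frozen at centroids that we already maintain, at a loss of only $1+\varepsilon$. The remaining problem is an ordinary $k$-means instance on about $\ell$ points. In both cases, the work needed to compute an answer nearly matches its lifetime.

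Some restriction on the dimension is needed, since Euclidean $k$-means is APX-hard in high dimension [21]. Our exponents are large, and we make no claim of practical speed.

### 1.2 Related Work

For batch input in fixed dimension, local search is a polynomial-time approximation scheme [7, 8]. Cohen-Addad, Feldmann and Saulpic [9] gave a randomized near-linear scheme; see also [10]. Inserting the points one by one, Theorem 1(a) gives a deterministic scheme with running time $nL^{O(1)}$.

Coresets can be maintained in streams [2, 3, 6] and in the fully dynamic model [4, 5]. On insertion-only streams much longer than $k$, a coreset can be made to change rarely, so that expensive steps are amortized [6]. Deletions rule out this argument. Chan et al. [12] obtain the factor $(1+\varepsilon)\alpha^2$ with few center changes under insertions, by solving whole coresets repeatedly. Fan [16] obtains worst-case update time near-linear in $k$ in general metrics.

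We use several earlier ideas.

- Epochs governed by the number of removable centers, and the matching of well-separated centers, come from Fichtenberger et al. [11] and were developed in [12, 14].
- Our coarse solution combines the layers of Bhattacharya et al. [13] with reverse greedy [17]. Reverse greedy was used in a static hierarchy in [18].
- Implicitly maintained clusters, and a constant-factor kernel for deleting centers, appear in [15].
- Our guards adapt Voronoi separators [19, 8]. Our sketch combines grid coresets [2, 3] with group testing [20].

The main new step is the $(1+\varepsilon)$-accurate kernel of Sections 4.2 and 4.3, which is found without scanning the $k$ centers.

**Roadmap:** Section 2 gives notation and tools. Section 3 describes the driver and the coarse solution. Section 4 constructs and solves the kernel, and proves both theorems.

## 2 Preliminaries and Notation

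Let $D(x,C)$ be the Euclidean distance from a point $x$ to a set $C$.

**Problem 1 ($k$-means).** Given a point set $P$ with weights $w$, find $C\subseteq\mathbb R^d$ with $|C|\le k$ that minimizes
$$\phi(P,C)=\sum_{x\in P}w(x)D(x,C)^2 .$$

We write $\mathrm{OPT}_j(P)$ for the optimum with at most $j$ centers, and omit $P$ when it is the current data set.

**Streams:** The data set is a nonnegative integer weight function on $[\Delta]^d$ of total weight at most $n$. An update changes the weight of one location. We assume that $\Delta\ge2$ is a power of two and that $2\le k\le n$; for $k=1$ the running mean is optimal. Constants may depend on $d$, and $\tilde O(\cdot)$ hides a factor $(L/\varepsilon)^{O_d(1)}$. We count arithmetic operations and stored numbers. All numbers used for Theorem 1 have $L^{O(1)}$ bits. Dictionaries are balanced search trees.

**Batch Algorithm:** We use one external result.

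**Theorem 3 (Friggstad, Rezapour and Salavatipour [7]).** *For fixed $d$ and $\varepsilon$, and any number of centers, deterministic local search finds a $(1+\varepsilon)$-approximate solution for $m$ weighted points in $\mathbb R^d$ with $O(L)$-bit weights and rational coordinates, in time $(mL)^{O(1)}$.*

The analysis in [7] uses a finite set of candidate centers, and weights act as multiplicities. Exponential grids around the input points supply $O(mL\varepsilon^{-d})$ candidates at a loss of $1+\varepsilon$.

**Centroids:** Let a weighted set $G$ have total weight $W$ and centroid $\mu(G)$. Put $V(G)=\phi(G,\{\mu(G)\})$. Then
$$\phi(G,\{c\})=V(G)+W\|\mu(G)-c\|^2. \tag{1}$$
The cost of merging two weighted points is Ward's quantity [22]
$$\omega(y,y')=\frac{w(y)w(y')}{w(y)+w(y')}\|y-y'\|^2 .$$

**Observation 1.** *If every pair in $G$ has $\omega\ge p$, then $V(G)\ge(|G|-1)p$.*

Indeed, $V(G)=W^{-1}\sum_{\{y,y'\}}(w(y)+w(y'))\,\omega(y,y')$.

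**Observation 2.** *If $P$ and $P'$ differ only on a set $U$ of locations, then $\phi(P',C\cup U)\le\phi(P,C)$. Hence $\mathrm{OPT}_{j+|U|}(P')\le\mathrm{OPT}_j(P)$.*

**Quadtrees:** Cells belong to the quadtree on $[0,\Delta)^d$, subdivided until their diameter is less than $1/n^2$. It has $O(L)$ levels. Every point that we put in this tree is a centroid of at most $n$ grid points. Two such points in the same finest cell therefore coincide.

**Observation 3.** *Let $E$ be a set stored in the quadtree, let $z\in[0,\Delta)^d$, and let $0<\delta<1$. Pick one point of $E$ from each nonempty cell $Q$ with $D(z,Q)\le2\,\mathrm{diam}(Q)/\delta$. This examines $O(L\delta^{-d})$ cells, and every $y\in E$ has a picked point $y'$ with $\|y-y'\|\le\delta\|y-z\|$.*

To see this, take the largest cell containing $y$ that has diameter at most $\delta\|y-z\|$, or the finest cell if there is none. In particular, the picked points include a $(1+\delta)$-approximate nearest neighbor of $z$.

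**Removing Centers:** A *$\gamma$-estimate* is a function $f(S)=\sum_xw(x)f_x(S)$ of nonempty center sets such that
$$D(x,S)^2\le f_x(S)\le(1+\gamma)D(x,S)^2$$
and each $f_x$ is nonincreasing and supermodular. Supermodular means that removing a center from a subset of $S$ costs at least as much as removing it from $S$. The true cost $\phi$ is a $0$-estimate. The first inequality of Observation 2 also holds for $f$.

A *greedy removal* deletes the center whose deletion increases $f$ least. The next lemma is the argument of [17].

**Lemma 1.** *For any center set $O$ with $|O|<|S|$, a greedy removal from $S$ increases $f$ by at most*
$$\frac{(1+\gamma)\bigl(\sqrt{f(S)}+2\sqrt{\phi(O)}\bigr)^2-f(S)}{|S|-|O|}.$$

*Proof.* For each $o\in O$, put a nearest center of $S$ into $S^*$. Then $D(x,S^*)\le D(x,S)+2D(x,O)$. By Minkowski's inequality, the numerator is at least $f(S^*)-f(S)$. By supermodularity, this is at least the sum of the individual removal costs of the centers in $S\setminus S^*$. There are at least $|S|-|O|$ such centers. ∎

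## 3 Streaming Clustering and a Coarse Solution

### 3.1 Driver Algorithm

The driver stores the answer $C$ and works in epochs. An epoch starts with a call to Refresh, which returns a number $e\ge0$ and at most $k-e$ centers. Each of the next $e$ updates adds its location to $C$. Initially $C$ is empty and the reserve is zero.

```
Algorithm 1: Driver
def Update(x, weight):
    update P, the coarse solution B, and its clusters
    if reserve > 0:  add x to C;  reserve ← reserve − 1
    else:            (C, reserve) ← Refresh()
def Query():
    return a pointer to C
```

### 3.2 Layered Greedy Removal

Set $J=\lceil\log_2N\rceil+1$, $\rho=51J$, $\gamma=1/\rho$ and $\beta=\rho^2=O(L^2)$.

**Lemma 2.** *There is a $\gamma$-estimate $f$ on subsets $S\subseteq[\Delta]^d$ for which $f(S)$ and the next greedy removal can be maintained in $\tilde O(1)$ time per change to $P$ or $S$, using $\tilde O(N+|S|)$ memory.*

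*Proof.* Let $\xi=\gamma/8$ and $g_{-1}=0$. Let $g_i=(1+\xi)^i/2$ for $i\ge0$, continuing until $g_i\ge2\sqrt d\,\Delta$. For each $i$, take a grid of cubes of diameter between $\xi g_i/2$ and $\xi g_i$. Give each such cube $Q$ the value $(g_i^2-g_{i-1}^2)w(Q)$. A center $b$ *covers* $Q$ if $D(b,Q)\le g_i$. Define $f(S)$ as $(1+\xi)^4$ times the total value of the uncovered cubes.

The $i$-th cube containing $x$ is covered if $D(x,S)\le g_i$, and uncovered if $D(x,S)>(1+\xi)g_i$. Also, $D(x,S)$ is either zero or at least one. Telescoping gives
$$D(x,S)^2\le f_x(S)\le(1+\xi)^4D(x,S)^2,$$
and $(1+\xi)^4\le1+\gamma$. Uncovered value is nonincreasing and supermodular.

A location lies in $\tilde O(1)$ cubes, and a center covers $\tilde O(1)$ cubes. For each nonempty or covered cube, store its value, the number of covering centers, and their vector sum. The sum identifies the covering center when it is unique. The removal cost of $b$ is $(1+\xi)^4$ times the value covered by $b$ alone. A change affects $\tilde O(1)$ of these costs, which we keep in a heap. ∎

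We maintain sets $S_J\supseteq\dots\supseteq S_0$, initially empty. The *coarse solution* is $B=S_0$. At the $t$-th update, add the updated location to every $S_i$. Then, for $i=J,\dots,0$, rebuild $S_i$ if $2^i$ divides $t$:

- $S_J$ becomes the support of $P$.
- For $i<J$, $S_i$ is obtained from $S_{i+1}$ by greedy removals, until at most $k+2^{i+1}-2$ centers remain.

**Lemma 3.** *After every update, $|B|\le k$ and $f(B)\le\beta\,\mathrm{OPT}_k$. If $|B|<k$, then $\phi(B)=0$. The layers can be maintained with $O(J)$ amortized changes to $B$ per update, $\tilde O(1)$ amortized time, and $\tilde O(N)$ memory.*

*Proof.* We show by induction over the rebuilds that, just after $S_i$ is rebuilt,
$$f(S_i)\le51\rho(J-i)\,\mathrm{OPT}_{k+2^i-1}.$$
This is clear at time zero and for $i=J$. Let $i<J$, and let $\lambda$ be the current value of $\mathrm{OPT}_{k+2^i-1}$. The set $S_{i+1}$ was rebuilt at most $2^i$ updates ago. By Observation 2, its $f$-cost has not increased since then, and $\mathrm{OPT}_{k+2^{i+1}-1}$ at that time was at most $\lambda$. So the rebuild starts from cost at most $51\rho(J-i-1)\lambda$.

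Since $|S_{i+1}|\le k+2^{i+2}-2+2^i$, there are at most $3\cdot2^i$ removals. Before each of them, the size exceeds $k+2^i-1$ by at least $2^i$. As long as $f\le\rho^2\lambda$, Lemma 1 bounds each increase by
$$2^{-i}(\gamma\rho^2+8\rho+8)\lambda\le17\rho\,2^{-i}\lambda .$$
The cost therefore stays at most $51\rho(J-i)\lambda\le\rho^2\lambda$ throughout the rebuild. This completes the induction, and $i=0$ gives the first claim.

If $i<J$ and $|S_i|<k$, the last rebuild of $S_i$ removed nothing, so $S_i=S_{i+1}$. Thus $|B|<k$ implies $B=S_J$, which contains the support of $P$.

We keep $B$ in the structure of Lemma 2 and store the differences $S_{i+1}\setminus S_i$. Suppose the highest layer to be rebuilt is $i<J$. By the previous paragraph and the size bound, $|S_{i+1}\setminus B|=O(2^i)$. We reinsert these centers and perform $O(2^i)$ removals in total for layers $i,\dots,0$. A rebuild from layer $J$ takes $O(2^J)$ changes. Layer $i$ is rebuilt once per $2^i$ updates, which gives the amortized bounds. Finally, $|S_J|=O(N)$. ∎

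### 3.3 Clusters of the Coarse Solution

From now on, $\delta=c_0\varepsilon/\beta$ for a sufficiently small constant $c_0>0$.

A cell $Q$ is *split* if its side exceeds one and its distance to $B$ is less than $\mathrm{diam}(Q)/\delta$. The parent of a split cell is also split. The maximal unsplit cells are the *leaves*. Each leaf has an *owner* in $B$, which is a $(1+\delta)$-approximate nearest neighbor of the leaf's lowest corner. If $x,x'$ are locations in a leaf with owner $b$, then
$$\|x-x'\|\le\delta D(x,B),\qquad \|x-b\|\le(1+4\delta)D(x,B). \tag{2}$$

The *cluster* $P_b$ consists of the points in the leaves owned by $b$. Let $W_b$ be its weight, and let $c_b=\phi(P_b,\{b\})$. Let $Y$ be the collection of centroids of the nonempty clusters, with weights $W_b$. Put $\Lambda=\sum_bc_b$. By (2) and Lemma 3,
$$\mathrm{OPT}_k\le\Lambda\le2\beta\,\mathrm{OPT}_k,\qquad \Lambda/2\le f(B)\le2\Lambda. \tag{3}$$

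**Lemma 4.** *There is $s=\tilde O(1)$ such that, for every $z\in\mathbb R^d$, at most $s$ leaves contain a location $x$ with $\|x-z\|\le4D(x,B)$. These leaves can be listed in $\tilde O(1)$ time. In particular, each center owns at most $s$ leaves.*

*The leaves, their owners, the sorted values $c_b$, and $Y$ can be maintained in $\tilde O(1)$ time per change to $P$ or $B$, using $\tilde O(N)$ memory.*

*Proof.* The parent of a leaf $Q$ is split, so $D(x,B)=O(\mathrm{diam}(Q)/\delta)$ for $x\in Q$. The leaves in question thus lie within $O(\mathrm{diam}(Q)/\delta)$ of $z$. Each level has $O(\delta^{-d})$ such cells.

For each nonempty cell and each cluster, store the sums of $w(x)$, $w(x)x$ and $w(x)\|x\|^2$. An update to $P$ affects one cell per level and one cluster. Inserting or deleting a center $z$ changes the split status of $\tilde O(1)$ cells. An existing owner becomes invalid only if it is the deleted center, or if the inserted center is closer to the leaf's corner than all old centers. By the first claim, this affects at most $s$ leaves. New owners are found by Observation 3. ∎

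## 4 Near-Optimal Clustering with Fast Queries

Algorithm 2 outlines Refresh. The sets $X$ and $F$ may be large, so we represent them by their differences from $Y$.

```
Algorithm 2: Refresh
if Λ = 0:  return (Y, 0)
compute ℓ;  e ← ⌊δℓ⌋;  k' ← k − 2e                   (Section 4.1)
contract P to a weighted set X                       (Section 4.2)
divide X into a frozen set F and a kernel K          (Section 4.3)
compute at most k' − |F| + e centers C_K for K       (Section 4.4)
return (F ∪ C_K, e)
```

If $\Lambda=0$, then $Y$ has cost zero. In Sections 4.1–4.4 we assume $\Lambda>0$, so that $|B|=k$.

### 4.1 The Lifetime of an Answer

Starting from $B$, make greedy removals for as long as the resulting set is nonempty and has $f$-cost at most $2f(B)$. Let $\ell$ be the number of removals, and then undo them. This takes $\tilde O(\ell+1)$ time and certifies that
$$\mathrm{OPT}_{k-\ell}\le4\Lambda. \tag{4}$$
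Set $e=\lfloor\delta\ell\rfloor$ and $k'=k-2e$.

**Lemma 5.** *(a) $\mathrm{OPT}_{k'}\le\mathrm{OPT}_{k+e}+O(\delta)\Lambda$.*

*(b) If $0\le j<k$, $a\ge1$ and $\mathrm{OPT}_{k-j}\le a\Lambda$, then $j=O(a(\ell+1))$.*

*Proof.* (a) We may assume $e\ge1$. Start from an optimal solution with at most $k+e$ centers, whose cost is at most $\Lambda$. Make greedy removals with respect to $\phi$ until at most $k'$ centers remain. Apply Lemma 1 with the solution in (4). The denominator is at least $\ell-2e\ge\ell/2$, so each removal costs $O(\Lambda/\ell)$ while the total cost is at most $2\Lambda$. The at most $3e$ removals therefore add $O(\delta)\Lambda\le\Lambda$.

(b) We may assume $j>2\ell$. Then $\ell<k-1$, so one more greedy removal would have raised $f$ above $2f(B)$. Apply Lemma 1 with an optimal solution for $k-j$ centers. Each of the first $\ell+1$ removals costs $O(a\Lambda)/(j-\ell)=O(a\Lambda/j)$. Their total exceeds $f(B)\ge\Lambda/2$. ∎

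For the analysis, fix an optimal solution $O$ with at most $k'$ centers. By (4), $\phi(O)\le4\Lambda$. For $b\in B$, let $r_b=D(b,B\setminus\{b\})$, and let $o_b$ be a nearest center of $O$.

Call $b$ *matched* if $\|b-o_b\|\le\delta r_b$. Distinct matched centers have distinct $o_b$. Call a center of $O$ *free* if it is not $o_b$ for any matched $b$.

**Lemma 6.** *The number of unmatched centers of $B$ and the number of free centers of $O$ are each at most $h=c_1(\ell+1)/\delta^2$, where $c_1$ is an absolute constant.*

*Proof.* Suppose $j$ centers are unmatched. Then at most $k'-(k-j)\le j$ centers are free. For unmatched $b$,
$$\delta^2W_br_b^2\le W_bD(b,O)^2\le2c_b+2\phi(P_b,O).$$
So the sum of $W_br_b^2$ over unmatched centers is at most $10\Lambda/\delta^2$.

Two-color a minimum spanning tree of $B$. Every center then has a nearest neighbor of the opposite color. Choose a color that contains at least $j/2$ unmatched centers. Delete those centers and send each of their clusters to such a neighbor. A reassigned cluster costs at most $2c_b+2W_br_b^2$. Hence $\mathrm{OPT}_{k-\lceil j/2\rceil}\le22\Lambda/\delta^2$, and Lemma 5(b) applies. ∎

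### 4.2 Contracting Cheap Clusters

Set
$$\tau=\frac{\delta^2\Lambda}{h(s+2)} .$$
A cluster is *cheap* if $c_b\le\tau$, and *costly* otherwise. We partition $P$ into *groups*. Each nonempty cheap cluster is one group, and each nonempty leaf of a costly cluster is one group.

Let $X$ contain the centroid of each group, carrying the group's weight. Coincident centroids count as separate points. Let $V_0$ be the sum of $V(G)$ over the groups, and let $Z\subseteq X$ be the points that come from costly clusters. There are at most $\Lambda/\tau$ costly clusters, so
$$|Z|=\tilde O(\ell+1),\qquad X\setminus Z\subseteq Y,\qquad |X|\le k+|Z|.$$

The cheap clusters may together carry most of the cost. Contracting them is still accurate, because an optimal solution can substantially alter only a few of them.

**Lemma 7.** *For every center set $C$, $\phi(P,C)\le V_0+\phi(X,C)$. Moreover,*
$$V_0+\mathrm{OPT}_{k'}(X)\le\mathrm{OPT}_{k'}(P)+O(\delta)\Lambda .$$

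*Proof.* For the first claim, send each group to the center nearest its centroid and apply (1).

For the second, we assign each group as a whole to one center of $O$. By (1), any such assignment costs at least $V_0+\mathrm{OPT}_{k'}(X)$. A cheap cluster $P_b$ goes to $o_b$, and a leaf goes to the center nearest its lowest corner. Write the distance from $x$ to its assigned center as $D(x,O)+\mathrm{err}(x)$. Since $\phi(O)\le4\Lambda$, by Minkowski's inequality it suffices to show
$$\sum_xw(x)\,\mathrm{err}(x)^2=O(\delta^2)\Lambda. \tag{5}$$

If $x$ belongs to a costly cluster $P_b$, then (2) gives $\mathrm{err}(x)\le2\delta\|x-b\|$. If it belongs to a cheap cluster $P_b$, the triangle inequality gives $\mathrm{err}(x)\le2\|x-b\|$.

Fix a nearest center $o(x)\in O$ for each $x$. Call a cheap cluster $P_b$ *spoiled* if $b$ is unmatched or if $o(x)$ is free for some $x\in P_b$.

*Unspoiled clusters have small error.* Let $x$ lie in an unspoiled cheap cluster $P_b$. Then $o(x)=o_{b'}$ for a matched $b'$. If $b'=b$, the error is zero. Otherwise, $r_b$ and $r_{b'}$ are both at most $\|x-b\|+\|x-b'\|$, and (2) gives $\|x-b'\|\ge(1-4\delta)\|x-b\|$. Therefore
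$$\begin{aligned}\mathrm{err}(x)&\le\|x-b\|+\delta r_b-\|x-b'\|+\delta r_{b'}\\&\le(1+2\delta)\|x-b\|-(1-2\delta)\|x-b'\|\le8\delta\|x-b\|.\end{aligned}$$

*Few clusters are spoiled.* Fix a free center $o$. Suppose $o(x)=o$ for some $x\in P_b$ with $b$ matched. Then $\|x-o\|\le\|x-b\|+\delta r_b$.

- If $\|x-b\|\ge\delta r_b$, then $\|x-o\|\le4D(x,B)$. By Lemma 4, this occurs for at most $s$ centers $b$.
- Otherwise $\|b-o\|<3\delta r_b<r_b/2$. This occurs for at most one $b$.

By Lemma 6, at most $h+h(s+1)$ clusters are spoiled. Their costs $c_b$ sum to at most $h(s+2)\tau=\delta^2\Lambda$. The left side of (5) is thus at most $64\delta^2\Lambda+4\delta^2\Lambda$. ∎

### 4.3 Freezing Most Centers

Let $u=|Z|+2e+1$, so that $|X|\le k'+u$. Clustering $X$ amounts to choosing at most $u$ merges. There may be about $k$ candidate merges of similar cost, and we must discard most of them while losing only a factor $1+O(\delta)$. We proceed as follows.

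1. Set $Y'=X\setminus Z$. Repeat $3u$ times: extract from $Y'$ a pair whose $\omega$ is within a factor $1+\delta$ of the minimum over $Y'$. If no pair is available, stop with $K=X$ and $F=\emptyset$.
2. Let $Z^+$ consist of $Z$ and the extracted points. For each $z\in Z^+$, pick points of the remaining $Y'$ as in Observation 3.
3. The *kernel* $K$ consists of $Z^+$ and all picked points. The *frozen set* is $F=X\setminus K$.

**Lemma 8.** *We have $|F|<k'$ and $\mathrm{OPT}_{k'-|F|}(K)\le(1+O(\delta))\,\mathrm{OPT}_{k'}(X)$.*

*Proof.* The kernel is nonempty, so the claim is immediate if $F=\emptyset$ or $|X|\le k'$. Assume neither holds. Let $p$ be the largest $\omega$ of an extracted pair. Every pair in the remaining $Y'$ has $\omega\ge p/(1+\delta)$.

Take an optimal partition of $X$ into exactly $k'$ nonempty parts. Since $\sum_G(|G|-1)\le u$, at most $2u$ points lie in parts that are not singletons. So at least $u$ extracted pairs consist of two singletons. Call these pairs *spare*. Every point $x$ of every part $G$ satisfies
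$$w(x)\|x-\mu(G)\|^2\le p. \tag{6}$$
Otherwise, making $x$ a singleton and merging a spare pair would improve the partition.

Call a part *mixed* if it contains a frozen point and is not a singleton. We build a new solution in three steps.

- Keep the center of every part that is not mixed.
- In each mixed part $G$, replace the center by one center at each point of $G\cap Y'$. This adds $v=\sum_{G\text{ mixed}}(|G\cap Y'|-1)\le u$ centers.
- Merge $v$ spare pairs, which returns the number of centers to $k'$.

The merges cost at most $vp$. The points of $Y'$ in mixed parts now pay nothing. By Observation 1, they previously paid at least $vp/(1+\delta)$.

It remains to serve each $z\in Z^+$ that lies in a mixed part $G$. Let $y\in G$ be frozen. Step 2 picked a point $y'\in Y'$, other than $y$, with $\|y-y'\|\le\delta\|y-z\|$. We have
$$\min\{w(y),w(y')\}\,\|y-y'\|^2\ge\omega(y,y')\ge p/2 .$$
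By (6), each of $y,y'$ is within $\sqrt2\,\|y-y'\|$ of the centroid of its part. In particular, $\|y-\mu(G)\|\le\sqrt2\,\delta\|y-z\|$, and so $\|y-z\|\le2\|z-\mu(G)\|$.

Let $c'$ be the center serving $y'$ in the new solution. Since $y'$ is not in a spare pair, $c'$ is either $y'$ itself or its old centroid. Thus
$$\|c'-\mu(G)\|\le(1+2\sqrt2)\|y-y'\|\le8\delta\|z-\mu(G)\|.$$
Sending $z$ to $c'$ multiplies its cost by at most $(1+8\delta)^2$.

The total cost has grown by a factor $1+O(\delta)$. Each frozen point now has its own center, which no point of $K$ uses. The other $k'-|F|$ centers serve $K$. ∎

**Lemma 9.** *The kernel has $\tilde O(e+1)$ points, and $F$ is $Y$ with $\tilde O(e+1)$ points removed. Both $K$ and $Y\setminus F$ can be listed in $\tilde O(e+1)$ time, at an extra cost of $\tilde O(1)$ time per change to $Y$ and $\tilde O(N)$ memory.*

*Proof.* The size bounds follow from $u=\tilde O(\ell+1)=\tilde O(e+1)$ and Observation 3.

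Store $Y$ in the quadtree, with the points of each cell sorted by weight. We keep a heap of candidate pairs ordered by $\omega$, in the manner of a well-separated pair decomposition [23]. Whenever two distinct nonempty cells of the same level are within $20/\delta$ cell diameters of each other, their lightest points form a candidate. A finest cell holding several points also contributes one pair, with $\omega=0$. A change to $Y$ changes $\tilde O(1)$ candidates.

Consider points $y,y'$ at distinct positions. Take the coarsest level whose cells have diameter at most $\delta\|y-y'\|/10$, or the finest level if there is none. Their two cells contribute a candidate whose weights are no larger and whose length is at most $(1+\delta/5)\|y-y'\|$. Since $\omega$ increases with each weight, the best candidate is within a factor $1+\delta$ of the best pair.

To build the kernel, list the costly clusters and their leaves by Lemma 4, and temporarily delete their centroids from $Y$. Perform Steps 1 and 2, and then undo all deletions. ∎

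### 4.4 Solving the Kernel in Small Pieces

The kernel may still be too large for $\mathcal A$. We spend $e$ centers to break it into independent pieces. First merge coincident points, and let $m=|K|$.

**Lemma 10.** *Let $\Gamma=\tilde O(1)$ be a positive integer. In $\tilde O(m)$ time, $K$ can be partitioned into pieces of size $O(L\Gamma^d)$ with the following property. For every $j\ge1$, the pieces $A$ have budgets $1\le j_A\le|A|$ such that*
$$\sum_Aj_A\le j+c_2m/\Gamma,\qquad\sum_A\mathrm{OPT}_{j_A}(A)\le\mathrm{OPT}_j(K),$$
*where $c_2$ depends only on $d$.*

*Proof.* Put $\theta=2L\Gamma^d$, and process the quadtree levels from finest to coarsest. While some cell $Q$ of the current level contains at least $\theta$ remaining points, do the following.

Let $g$ be the side of $Q$. Divide the region between $Q$ and the concentric cube of side $3g$ into $\Gamma$ cubical shells of thickness $g/\Gamma$. Choose the shell with the fewest remaining points. Each remaining point in that shell becomes a singleton piece, and the remaining points enclosed by it become a *regular* piece. Remove all these points.

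After the root is processed, fewer than $\theta$ points remain. If there are any, they form the last piece.

Every cell of the preceding level has fewer than $\theta$ remaining points, so the cube of side $3g$ contains $O(\theta)$ of them. Hence a regular piece has between $\theta$ and $O(\theta)$ points, and its shell yields $O(\theta/\Gamma)$ singletons. There are at most $m/\theta$ regular pieces and $O(m/\Gamma)$ singletons. Grouping the points by cell at each level gives the time bound.

The *box* of a regular piece is the cube bounded by the middle surface of its shell. Its *guards* are $O(\Gamma^{d-1})$ points such that every point of the closed shell is within $g/(2\Gamma)$ of a guard. The box of the last piece is $\mathbb R^d$.

Take an optimal solution with at most $j$ centers, and give each center to the earliest piece whose box contains it, if there is one. Give each singleton piece a center at its point. Give every other piece its own guards, if any, and the guards of all earlier pieces whose boxes meet its box.

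Let $x$ lie in a regular or last piece $A$, and suppose that its optimal center $c$ was not given to $A$. Then either $c$ is outside the box of $A$, or $c$ lies in both that box and an earlier one. The point $x$ is outside all earlier boxes and shells, and is enclosed by the shell of $A$ if $A$ is regular. In both cases, the segment from $x$ to $c$ enters a shell whose guards $A$ has received, and then reaches the middle surface of that shell. The distance between these two events is at least half the thickness of the shell. So a guard near the entry point is at least as close to $x$ as $c$ is. This proves the cost inequality.

Each cell creates at most one regular piece, and later cells are at least as large as earlier ones. A box therefore meets $O(1)$ later boxes per level. The number of guards handed out is $(m/\theta)\cdot O(L)\cdot O(\Gamma^{d-1})=O(m/\Gamma)$. Finally, a budget above $|A|$ can be lowered to $|A|$ at no cost. ∎

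**Lemma 11.** *For any $j\ge1$, we can find at most $j+e$ centers whose cost on $K$ is at most $\alpha\,\mathrm{OPT}_j(K)$. This takes $\tilde O(e+1)$ time and $\tilde O(e+1)$ calls to $\mathcal A$, each on $\tilde O(1)$ points.*

*Proof.* By Lemma 9, we can choose $\Gamma=\tilde O(1)$ with $c_2m/\Gamma\le(e+1)/4$. Let $m_0=\tilde O(1)$ be the resulting bound on the piece size. If $e<2m_0$, then $m=\tilde O(1)$, and we call $\mathcal A$ on $K$ directly.

Otherwise, apply Lemma 10. Run $\mathcal A$ on every piece $A$ with every budget $i=1,\dots,|A|$, and let $\psi_A(i)$ be the resulting cost. This takes $m$ calls. The lower convex envelope $\hat\psi_A$ is nonincreasing, because $\psi_A(|A|)=0$.

Start with every budget equal to one. Take whole segments of the envelopes, steepest first, until the total budget is at least $j+e/2$ or no segment remains. The final budgets $a_A$ are vertices of the envelopes, and they sum to at most $j+e/2+m_0\le j+e$. The budgets $j_A$ of Lemma 10 sum to at most $j+e/2$. Since we took the steepest decrements,
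$$\sum_A\psi_A(a_A)=\sum_A\hat\psi_A(a_A)\le\sum_A\hat\psi_A(j_A)\le\sum_A\psi_A(j_A)\le\alpha\,\mathrm{OPT}_j(K).$$
Return the union of the corresponding solutions. ∎

### 4.5 Accuracy and Running Time

*Proof of Theorem 2.* Let $P_0$ be the data set at a call to Refresh with $\Lambda>0$. Apply Lemma 11 with $j=k'-|F|$. The answer $C_0=F\cup C_K$ has at most $k'+e=k-e$ centers. By Lemmas 7, 11, 8 and 5(a),
$$\begin{aligned}\phi(P_0,C_0)&\le V_0+\alpha\,\mathrm{OPT}_{k'-|F|}(K)\\&\le(1+O(\delta))\,\alpha\bigl(V_0+\mathrm{OPT}_{k'}(X)\bigr)\\&\le\alpha\bigl(\mathrm{OPT}_{k+e}(P_0)+O(\delta)\Lambda\bigr).\end{aligned}$$
By (3) and Lemma 5(a), $\Lambda\le2\beta\bigl(\mathrm{OPT}_{k+e}(P_0)+O(\delta)\Lambda\bigr)$. Since $\delta\beta=c_0\varepsilon$, this gives $\Lambda\le4\beta\,\mathrm{OPT}_{k+e}(P_0)$. For small enough $c_0$, we obtain
$$\phi(P_0,C_0)\le(1+\varepsilon)\alpha\,\mathrm{OPT}_{k+e}(P_0).$$

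At any time in the epoch, the current set $P$ differs from $P_0$ only on the set $U$ of locations updated since the call, and $|U|\le e$. The driver holds $C_0\cup U$, which has at most $k$ centers. Applying Observation 2 in both directions,
$$\phi(P,C_0\cup U)\le\phi(P_0,C_0)\le(1+\varepsilon)\alpha\,\mathrm{OPT}_{k+e}(P_0)\le(1+\varepsilon)\alpha\,\mathrm{OPT}_k(P).$$

By Lemmas 3, 4 and 9, the background structures take $\tilde O(1)$ amortized time and $\tilde O(N)$ memory. In particular, $Y$ undergoes $\tilde O(1)$ amortized changes per update.

Throughout an epoch, the stored answer differs in $\tilde O(e+1)$ points from the value of $Y$ at the start of the epoch. To install a new answer, undo the previous epoch's differences, apply the net changes to $Y$, and then apply the new differences.

Each epoch therefore accounts for $\tilde O(e+1)$ further operations, center changes, and calls to $\mathcal A$ on $\tilde O(1)$ points. A complete epoch contains $e+1$ updates. If the last epoch is unfinished, then $e\le k$ and $B$ had $k$ centers at its start, so at least $k$ updates have occurred. The amortized bounds thus hold on every prefix of the stream. ∎

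### 4.6 Reducing the Memory

To avoid storing $P$, we run the driver on a summary that changes little with each update.

**Lemma 12.** *With $\tilde O(k)$ memory and $\tilde O(1)$ time per insertion or deletion, we can maintain a weighted set $\tilde P\subseteq[\Delta]^d$ with $\tilde O(k)$ locations and the same total weight as $P$. Each update changes $\tilde O(1)$ of its weights.*

*If the stream is independent of the random choices, then at any given time, with probability at least $1-(n\Delta)^{-c}$, we have $\phi(\tilde P,C)=(1\pm O(\varepsilon))\phi(P,C)$ for all $C$ with $|C|\le k$.*

*Proof.* We use the cells of side $2^i$, $i\ge0$, named by strings of $q=O(L)$ bits. At each level, hash the cells into $R=\Theta(L)$ independent tables. Each table has $H=\Theta(kL^2/\varepsilon^{d+2})$ buckets and uses a pairwise independent hash function. Only nonempty buckets are stored.

A bucket stores its total weight and, for each bit position, the weight of its cells having that bit set. It *reports* the name formed by the majority bits. The reported value is the total weight minus the sum, over all positions, of the minority weight. Nonpositive reports are ignored.

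Every other cell in the bucket is in the minority at some position, so a report never overestimates. Let $\hat w(Q)$ be the largest value reported for $Q$, or zero if there is none. If the other cells in one of the buckets of $Q$ have total weight $\nu$, then
$$w(Q)-q\nu\le\hat w(Q)\le w(Q).$$
The lower bound is trivial if $w(Q)\le\nu$. Otherwise $Q$ wins every position, and each minority has weight at most $\nu$.

For the root, use its exact weight as $\hat w$. Working upward, define
$$\tilde w(Q)=\max\Bigl\{\hat w(Q),\ \sum_{Q'\text{ child of }Q}\tilde w(Q')\Bigr\}\le w(Q).$$
Each cell contributes weight $\tilde w(Q)-\sum_{Q'}\tilde w(Q')$ to $\tilde P$ at its lowest corner. Only reported cells and their ancestors matter. An update changes one bucket per table, so it affects $\tilde O(1)$ of these cells. This proves the size and time bounds.

For accuracy, let $O^*$ be an optimal solution for $k$ centers, with cost $\lambda$. Call a cell of side $2^i$ *near* if it is within $2^i/\varepsilon$ of $O^*$. A level has $O(k\varepsilon^{-d})$ near cells, and its other cells have total weight at most $\lambda/4^i$.

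Fix a near cell and a table. With probability at least $1/2$, the cell collides with no other near cell and has $\nu\le4\lambda/(4^iH)$. By a union bound, with the stated probability this happens in some table for every nonempty near cell. In that event, at each level,
$$\sum_{Q\text{ near}}\bigl(w(Q)-\tilde w(Q)\bigr)\le\frac{\varepsilon^2\lambda}{4^iL}. \tag{7}$$

Now transform $P$ into $\tilde P$ from the bottom up. Each cell takes the weight it needs from its points that have not yet been taken. This leaves $w(Q)-\tilde w(Q)$ points of $Q$ for its ancestors. Points taken by unit cells do not move. A point $x$ taken at level $i+1$ moves a distance $O(2^i)$, and it was left over by its cell at level $i$. If that cell is not near, this distance is $O(\varepsilon)D(x,O^*)$. The points left over by near cells are bounded by (7).

The total squared movement is therefore $O(\varepsilon^2)\lambda$. Since $\lambda\le\phi(P,C)$, Minkowski's inequality gives the claim. ∎

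*Proof of Theorem 1.* For (a), apply Theorem 2 with $N=n$ and the algorithm of Theorem 3, and rescale $\varepsilon$.

For (b), feed the changes of $\tilde P$ to the same algorithm, with $N=\min\{n,\tilde O(k)\}$. Apply weight decreases before increases, so that the bounds on total weight and support hold throughout. The answer is always $(1+\varepsilon)$-approximate for $\tilde P$. It is $(1+O(\varepsilon))$-approximate for $P$ whenever the event of Lemma 12 holds. Rescale $\varepsilon$ again. ∎

## 5 Conclusion

In fixed dimension, a $(1+\varepsilon)$-approximate $k$-means solution can be kept current under insertions and deletions in polylogarithmic amortized time. On streams fixed in advance, randomization makes the memory near-linear in $k$.

Three questions remain open: (1) whether the update time can be made worst-case; (2) whether the exponent of the logarithm can be made independent of $\varepsilon$, and small enough for practical use; and (3) whether a reduction that preserves the accuracy of a batch algorithm with $o(k)$ overhead exists in high dimension, where our packing arguments fail.
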